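# Integral identifiers with refresh mechanism under decaying regressors: convergence criteria and a log-star learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what an integral parameter identifier learns when its memory is erased ("refreshed") each time its information matrix reaches a norm bound. Shangguan et al. proposed this mechanism to supply a robust control barrier function with convergent estimates. We show that if the regressor decays exponentially and the refreshes do not stop, a nonzero error cannot decay faster than a power of time. Under a two-sided decay condition, only $\log^* t+O(1)$ refreshes occur up to time $t$. If, in addition, the singular directions of the regressor's tail integral have bounded variation, we find the exact number of parameter directions that are learned. We then treat analytic, estimate-independent closed loops with one uncertain equation and a dominant complex pole pair that is fully visible in the regressor. From almost every initial state exactly two directions are learned, at the rate $\beta^{(1+o(1))\log^* t}$. The constant $\beta\in[1/2,1)$ is explicit and depends on neither the gain nor the bound. Finally, on the benchmark used to demonstrate the mechanism, every finite-cost input leaves a permanent error, unless the third parameter is guessed exactly or the refreshes stop.

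## 1. Introduction

Safety-critical controllers for uncertain systems often rely on a guaranteed decay of the parameter error. For example, the robust control barrier function (RCBF) of Shangguan et al. [1, Theorem 1] is tuned from the rate of an exponentially convergent identifier. In regulation problems this requirement is delicate, because a successful controller removes the excitation that the identifier needs.

The standard remedy is memory. Regressor extension goes back to Kreisselmeier [2], and estimators that retain past data converge after a finite interval of excitation [3, 4, 5]. Mahmud et al. [6] keep such a memory bounded by freezing the information matrix once its norm reaches a threshold. The frozen matrix may be singular or badly conditioned. For this reason, [1] restarts all integrals whenever the threshold is reached, and reports from simulations that this refresh mechanism brings the estimates to the true values.

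Resetting has also been used for the least-squares covariance [7], and for piecewise constant parameters under finite excitation [8]. Convergence without persistent excitation has been studied for gradient laws [9] and for recursive least squares [10, 11]. To our knowledge, these results do not decide what happens in [1]. There the raw regressor may have finite energy, each refresh discards all stored data, and the refresh times are generated by the decaying signal itself. We ask: *once the loop is stabilized, which parameters does the refreshed identifier learn, and how fast?*

The answer has three parts.

1. Under a two-sided exponential decay condition, we reduce the identifier to an explicit matrix product with $\log^* t+O(1)$ factors (Theorem 1). Exponential decay of the regressor with unending refreshes already excludes exponential convergence, for a whole class of update laws (Theorem 2).
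2. For non-oscillating regressors under the same condition, we give an exact convergence criterion (Theorem 3). When the singular values of the tail integral decay at pure exponential rates, it counts those whose rate is at most $3/2$ times the slowest. A separate argument covers every finite-cost input on the benchmark of [1], provided the refreshes do not stop (Theorem 5).
3. For the oscillating analytic loops of Assumption 2, we obtain the exact log-star rate from almost every initial state (Theorem 4). The deterministic identifier then behaves like Kaczmarz's projection method with independent random directions.

Almost sure rates for the randomized Kaczmarz method are due to Chen and Powell [12]. Approximating a rapidly growing sequence by independent variables is a classical idea for lacunary sequences [13]. Here it must be carried out for the orbits of a refresh map that can have critical points.

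**Notations.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathbb I$ is the identity matrix, and $|E|$ is the Lebesgue measure of a set $E$. The letter $K$ denotes positive constants that may change between occurrences. They may depend on the trajectory and the tuning, but not on time or on the refresh index. We write $g\asymp h$ if $K^{-1}h\le g\le Kh$ for large arguments. Finally, $\log^* t$ is the number of applications of $\ln$ needed to bring $t$ to a value at most $1$.

## 2. Preliminaries and problem formulation

Consider
$$\dot x=\omega(x)\theta+\rho(x)u, \tag{1}$$
where $x\in\mathbb R^n$, the vector $\theta\in\mathbb R^p$ is unknown, and $\omega,\rho$ are continuous. Let $n_0$ be the number of uncertain equations, that is, of rows of $\omega$ that are not identically zero. Along a solution on $[0,\infty)$, put $w(t)=\omega(x(t))$.

### 2.1. Integral identifier with refresh mechanism

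Define
$$\Omega(\tau,t)=\int_\tau^t w(r)\,dr,\qquad M(\tau,t)=\int_\tau^t\Omega(\tau,r)^\top\Omega(\tau,r)\,dr .$$
For a threshold $b>0$, the refresh map and the refresh times are
$$F(\tau)=\inf\{t>\tau:\|M(\tau,t)\|=b\},\qquad t_0=0,\quad t_{k+1}=F(t_k).$$
We say that *the refreshes do not stop* if every $t_k$ is finite. Then $t_k\to\infty$, since $w$ is locally bounded. On the cycle $[t_k,t_{k+1})$, of length $T_k$, the identifier computes $\Omega_f(t)=M(t_k,t)$ and
$$\Psi_f(t)=\int_{t_k}^t\Omega(t_k,r)^\top\Big(x(r)-x(t_k)-\int_{t_k}^r\rho(x)u\Big)dr=\Omega_f(t)\theta .$$
With a gain $\gamma>0$, the estimate $\hat\theta$ and the error $\tilde\theta=\theta-\hat\theta$ obey
$$\dot{\hat\theta}=\gamma\,\Omega_f^\top(\Psi_f-\Omega_f\hat\theta),\qquad \dot{\tilde\theta}=-\gamma\,\Omega_f^2\,\tilde\theta. \tag{2}$$

**Remark 1.** Law (2) is that of [6], which [1, Section 5.1] adopts. The formula printed in [1] has a different residual, which omits $\hat\theta$ and has the wrong dimension when $n\ne p$. The excitation condition and the Lyapunov inequality stated there are those of (2). As in [1, Section 6.2], we use a scalar gain and refresh every time the bound is reached.

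### 2.2. Convergence problem

Let $\Phi(t,\tau)$ be the transition matrix of the error equation, and let $\Phi(t)=\Phi(t,0)$. For $t\ge\tau$ it is invertible and has norm at most one.

**Definition 1.** The *learned subspace* is $\mathcal L=\{z\in\mathbb R^p:\Phi(t)z\to0\}$.

Thus $\hat\theta(t)\to\theta$ if and only if $\tilde\theta(0)\in\mathcal L$. This remains true when the controller uses $\hat\theta$, with $\Phi$ and $\mathcal L$ computed from the realized trajectory.

**Problem 1.** For a decaying regressor, determine $\dim\mathcal L$ and the rate at which $\Phi(t)$ converges.

When $w$ is integrable, the relevant signal is its tail integral
$$c(t)=\int_t^\infty w(r)\,dr,\qquad\text{so that}\qquad \Omega(\tau,t)=c(\tau)-c(t).$$
If $c(\tau)\neq0$, then $F(\tau)<\infty$. Hence the refreshes can stop only if some $t_k$ is a zero of the entire matrix $c$.

**Assumption 1.** The regressor is integrable and the refreshes do not stop. There are $0<\lambda\le\Lambda$ such that, for all large $\tau$ and all $t\ge\tau$,
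$$\|c(t)\|\le Ke^{-\lambda(t-\tau)}\|c(\tau)\|,\qquad \|c(\tau)\|\ge e^{-\Lambda\tau}.$$

Problem 1 splits into three tasks: (a) describing one cycle; (b) composing the cycles when the directions of $c$ settle; (c) composing them when these directions rotate.

## 3. The effect of one refresh cycle

This section treats task (a) and derives a general limit on the speed of learning.

### 3.1. Reduction to a matrix product

Write $c_k=c(t_k)$ and $N(t)=\max\{k:t_k\le t\}$.

**Theorem 1.** *Under Assumption 1,*
$$T_k=\frac{b}{\|c_k\|^2}+O(1),\qquad N(t)=\log^*t+O(1). \tag{3}$$
*Moreover, for all large $k$ and all $0\le s\le T_k$,*
$$\Big\|\Phi(t_k+s,t_k)-\exp\Big(-\frac{\gamma s^3}{3}(c_k^\top c_k)^2\Big)\Big\|\le K\|c_k\|. \tag{4}$$

*Proof.* Put $M(s)=M(t_k,t_k+s)$, $M_0(s)=s\,c_k^\top c_k$ and $B=M-M_0$. Assumption 1 gives
$$\|B(s)\|\le\int_{t_k}^\infty\big(2\|c_k\|\|c(r)\|+\|c(r)\|^2\big)dr\le K\|c_k\|^2. \tag{5}$$
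Therefore $b=T_k\|c_k\|^2+O(\|c_k\|^2)$, which is the first part of (3).

For large $k$ it follows that $e^{\lambda t_k}\le t_{k+1}\le e^{3\Lambda t_k}$. Hence $\lambda t_{k+1}/2\ge e^{\lambda t_k/2}$ and $4\Lambda t_{k+1}\le e^{4\Lambda t_k}$ for large $k$. Exponentiation raises $\log^*$ by one, and a constant factor changes it by $O(1)$. Thus $\log^*t_k=k+O(1)$, which proves the second part of (3).

For (4), fix $S\le T_k$ and unit vectors $z_0,y_0$. On $[0,S]$ let
$$z(s)=\Phi(t_k+s,t_k)z_0,\qquad y(s)=\exp\Big(-\gamma\int_s^SM_0^2\Big)y_0 .$$
Differentiating the squared norms gives $\|z\|,\|y\|\le1$ and
$$2\gamma\int_0^S\|Mz\|^2\le1,\qquad 2\gamma\int_0^S\|M_0y\|^2\le1 .$$
Since $M^2-M_0^2=M_0B+BM$, we have $\frac{d}{ds}(y^\top z)=-\gamma y^\top(M_0B+BM)z$. By the Cauchy–Schwarz inequality, (3) and (5),
$$|y(S)^\top z(S)-y(0)^\top z(0)|\le\Big(2\gamma\int_0^S\|B\|^2\Big)^{1/2}\le K\sqrt{T_k}\,\|c_k\|^2\le K\|c_k\| .$$
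Taking the supremum over $y_0,z_0$ proves (4). ∎

In particular, $t_k\ge4^k$ for large $k$. The errors in (4) therefore tend to zero faster than any geometric sequence.

### 3.2. Loss of exponential convergence

**Theorem 2.** *Let $\tilde\theta(0)\ne0$.*

*(i) Suppose that $w$ is integrable, $\|c(t)\|\le Ke^{-\lambda t}$ with $\lambda>0$, and the refreshes do not stop. Let $\hat\theta$ be any locally absolutely continuous estimate with $\|\dot{\hat\theta}\|\le\gamma\|\Omega_f\|^q\|\tilde\theta\|$ for some $q>0$. Then*
$$\limsup_{t\to\infty}\frac{\ln\|\tilde\theta(t)\|}{\ln t}\ge-\frac{(q+1)\gamma b^q}{2q\lambda}.$$

*(ii) For law (2) under Assumption 1, the right side can be replaced by $-\gamma b^2/(4\lambda)$. Equality then holds if $p=1$ and $\|c(t)\|\asymp e^{-\lambda t}$.*

*Proof.* (i) We have
$$\ln\|\tilde\theta(t)\|\ge\ln\|\tilde\theta(0)\|-\gamma\int_0^t\|\Omega_f\|^q, \tag{6}$$
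and $\|M(t_k,t_k+s)\|\le Kse^{-2\lambda t_k}$. Put $s_k=\exp\big(2q\lambda t_k/(q+1)\big)$. For large $k$ there is no refresh in $(t_k,t_k+s_k]$, and this interval contributes at most $K$ to the integral in (6). The interval $[0,t_k]$ contributes at most $b^qt_k$. Evaluating (6) at $t_k+s_k$ proves the claim.

(ii) By (3) and (5), the integral of $\|\Omega_f\|^2$ over cycle $k$ is $(b^2/3+o(1))T_k$. Thus $[0,t_k]$ contributes $(b^2/3+o(1))t_k$, which gives the improved bound.

If $p=1$, then (6) is an equality with $q=2$. Fix $\varepsilon>0$ and let $t=t_k+s$ lie in cycle $k$. For $s\le e^{(4\lambda/3+\varepsilon)t_k}$, the completed cycles give
$$\frac{\ln|\tilde\theta(t)|}{\ln t}\le-\frac{\gamma b^2/3}{4\lambda/3+\varepsilon}+o(1).$$
For larger $s$, the current cycle contributes at least $K^{-1}s^3e^{-4\lambda t_k}\ge K^{-1}s^{\varepsilon'}$ for some $\varepsilon'>0$. Since then $t\le2s$, the ratio tends to $-\infty$ on this range. Letting $\varepsilon\to0$ finishes the proof. ∎

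**Remark 2.** In the situation of Theorem 2, the exponential estimate assumed in [1, Theorem 1] fails for every tuning. This removes a hypothesis of that safety theorem. It does not by itself imply that a trajectory leaves the safe set.

## 4. Non-oscillating regressors

This section treats task (b). Write
$$c(t)^\top c(t)=U(t)\operatorname{diag}\big(\sigma_1(t)^2,\dots,\sigma_p(t)^2\big)U(t)^\top,$$
with $U$ orthogonal and $\sigma_1\ge\dots\ge\sigma_p\ge0$. We call the regressor *non-oscillating* if $U$ can be chosen with bounded variation on some half-line.

### 4.1. The three-halves rule

**Theorem 3.** *If Assumption 1 holds and the regressor is non-oscillating, then*
$$\dim\mathcal L=\#\Big\{j:\ \sum_{k\ \mathrm{large}}\frac{\sigma_j(t_k)^4}{\sigma_1(t_k)^6}=\infty\Big\}\le n_0 . \tag{7}$$
*Suppose moreover that each $\sigma_j$ either satisfies $\sigma_j(t)\asymp e^{-\lambda_jt}$ or is eventually zero, in which case we put $\lambda_j=\infty$. Then, regardless of $\gamma$ and $b$,*
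$$\dim\mathcal L=\#\{j:\lambda_j\le\tfrac32\lambda_1\}. \tag{8}$$

*Proof.* Let $\mathcal I$ be the index set in (7), and put $z_k=U(t_k)^\top\tilde\theta(t_k)$. By (4) and bounded variation,
$$z_{k+1}=(D_k+\Delta_k)z_k,\qquad D_k=\operatorname{diag}\big(e^{-\gamma T_k^3\sigma_j(t_k)^4/3}\big),\qquad\sum_k\|\Delta_k\|<\infty .$$
Both $D_k$ and $D_k+\Delta_k$ have norm at most one. Their products starting at index $i$ therefore differ by at most $\varepsilon_i=\sum_{k\ge i}\|\Delta_k\|$. By (3), the $j$-th entry of $\prod_{k\ge i}D_k$ is zero for $j\in\mathcal I$, and tends to one as $i\to\infty$ for $j\notin\mathcal I$.

The coordinates of $z_k$ in $\mathcal I$ thus have upper limit at most $\varepsilon_i\|\tilde\theta(0)\|$ in absolute value for every $i$, so they tend to zero. The other coordinates have summable increments. Hence $z_k$ converges, and the linear map $z_i\mapsto\lim z_k$ has rank at most $p-\#\mathcal I$. For large $i$ this map is close to the coordinate projection that deletes $\mathcal I$, so its rank is exactly $p-\#\mathcal I$.

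Since $\Phi(t_i)$ is invertible and $\|\tilde\theta\|$ is nonincreasing, $\dim\mathcal L=\#\mathcal I$. The bound by $n_0$ holds because $\operatorname{rank}c\le n_0$. In the exponential case the terms of the series are comparable to $e^{(6\lambda_1-4\lambda_j)t_k}$, which gives (8). ∎

### 4.2. Analytic loops with real poles

**Corollary 1.** *Let $f$ and $\omega$ be real analytic near $0$ and vanish at $0$, and let all eigenvalues of $Df(0)$ be real and negative. Suppose that $\dot x=f(x)$ for large $t$, that $x(t)\to0$, and that the refreshes do not stop. Then (7) holds. In particular, $\mathcal L\ne\mathbb R^p$ if there are more parameters than uncertain equations.*

*Proof.* Let $X_t$ be the flow of $f$. The integral $h(x)=\int_0^\infty\omega(X_t(x))\,dt$ converges uniformly on a complex neighborhood of $0$. Thus $h$ is analytic, $h(0)=0$, and $c(t)=h(x(t))$ for large $t$.

By the Poincaré–Dulac theorem [14, Chapter 5], an analytic field with Hurwitz linear part is locally biholomorphically equivalent to its polynomial resonant normal form. The solutions of that form have components $y_i(t)=P_i(t)e^{-\mu_it}$, where the $P_i$ are polynomials and the $-\mu_i$ are the eigenvalues. Hence, for large $t$, the tail $c(t)$ is an absolutely convergent power series in $y(t)$.

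Group its terms by exponential rate. Only finitely many terms have rate below any given bound, and those of degree at least $j$ sum to $O(\|y\|^j)$. Not all groups vanish, since otherwise $w$ would be eventually zero and the refreshes would stop. Therefore $\|c(t)\|\asymp t^de^{-\mu t}$ for some $d\ge0$ and $\mu>0$, and Assumption 1 holds.

The same representation shows that $c$ is definable on a half-line in the o-minimal structure $\mathbb R_{\rm an,exp}$ [15]. By definable choice, $U$ can be taken definable. Every definable real function of one variable is eventually monotone [15]. The entries of $U$ are bounded, so they have bounded variation on a half-line, and Theorem 3 applies. ∎

## 5. Oscillating regressors

This section treats task (c). With one uncertain equation, (4) says that a late cycle is almost an orthogonal projection onto a hyperplane. Progress then depends on the angles between successive hyperplanes.

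**Assumption 2.**

1. The closed loop is $\dot x=f(x)$, independent of $\hat\theta$. It evolves on an open forward invariant set $\mathcal X\ni0$, all of whose trajectories tend to $0$.
2. The matrix $\omega$ has one nonzero row $\varphi^\top$. The maps $f$ and $\varphi$ are real analytic on $\mathcal X$ and vanish at $0$.
3. The matrix $A=Df(0)$ has simple eigenvalues $-\lambda\pm i\nu$ with $\lambda,\nu>0$. Its other eigenvalues have real part less than $-\lambda$.
4. For an eigenvector $v$ belonging to $-\lambda+i\nu$, the real and imaginary parts of $a=D\varphi(0)v$ span a plane $\Pi\subset\mathbb R^p$.

Let $a_1,a_2>0$ be the singular values of $[\operatorname{Re}a\ \ \operatorname{Im}a]$. Their ratio does not depend on the scaling of $v$. Put
$$\beta=\frac{a_1^2+a_2^2}{(a_1+a_2)^2}\in\big[\tfrac12,1\big). \tag{9}$$

Outside the strong stable manifold, which is a null set, solutions satisfy
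$$x(t)=\operatorname{Re}\big(\chi e^{(-\lambda+i\nu)t}v\big)+O(e^{-(\lambda+\kappa)t})$$
with $\chi\ne0$ and some $\kappa\in(0,\lambda)$ [16, Chapter 13, Section 4]. Fix such a solution, and identify $c$ with its nonzero row. The $j$-th time derivative of $\varphi(x(t))$ is $D\varphi(0)A^jx+O(\|x\|^2)$. Consequently
$$c(t)^\top=e^{-\lambda t}\big(C(\nu t)+R(t)\big),\qquad C(\phi)=\operatorname{Re}\frac{\chi e^{i\phi}a}{\lambda-i\nu}, \tag{10}$$
where $R$ and each of its derivatives are $O(e^{-\kappa t})$. The curve $C$ is an ellipse in $\Pi$ with semi-axes proportional to $a_1,a_2$. Let $e(\phi)=C(\phi)/\|C(\phi)\|$.

### 5.1. Distribution of the refresh phases

Let $\ell=2\pi/\nu$. A *cell* is an interval $[j\ell,(j+1)\ell]$ with $j$ a nonnegative integer. The next lemma is proved in Appendix A.

**Lemma 1.** *Along the fixed solution, preimages of null sets under $F$ are null. Moreover, there are $\delta_0>0$ and a positive multiple $\tau_1$ of $\ell$ such that on $[\tau_1,\infty)$:*

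*(i) $F$ is smooth, $F(\tau)\ge4\tau$, and $K^{-1}\le e^{-2\lambda\tau}F(\tau)\le K$. The function $\psi=F'/F$ and its derivative are bounded.*

*(ii) For every cell $I$ and $0<\delta\le\delta_0$, the set $I\cap\{|\psi|\ge\delta\}$ is a union of at most $K$ intervals, and $|I\cap\{|\psi|<\delta\}|\le K\sqrt\delta$.*

For a sequence of phases $(\phi_k)$, put $m_k=|e(\phi_k)^\top e(\phi_{k+1})|$. Call the sequence *typical* if $m_k>0$ from some index $k_0$ on and
$$\frac1k\sum_{j=k_0}^k\ln m_j\to\ln\beta .$$
In that case $\ln m_k=o(k)$. Typicality is therefore preserved by perturbations that tend to zero faster than every geometric sequence. It is also unaffected by adding or deleting finitely many terms.

**Lemma 2.** *For almost every $\tau\ge0$, all iterates $F^k(\tau)$ are finite and $(\nu F^k(\tau))_k$ is typical.*

*Proof.* **Step 1: independent phases.** Let $\xi_0,\xi_1,\dots$ be independent and uniform on the circle. We use the classical identity
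$$\frac1{2\pi}\int_0^{2\pi}\ln\sqrt{r_1^2\cos^2\phi+r_2^2\sin^2\phi}\;d\phi=\ln\frac{r_1+r_2}2,\qquad r_1>0,\ r_2\ge0 .$$
After a scaling, a phase shift and a choice of orthonormal basis, $C(\phi)=(a_1\cos\phi,a_2\sin\phi)$. As a function of $\xi_1$, the product $C(\xi_0)^\top C(\xi_1)$ is a sinusoid with amplitude $(a_1^4\cos^2\xi_0+a_2^4\sin^2\xi_0)^{1/2}$. Thus
$$\mathbb E\ln|e(\xi_0)^\top e(\xi_1)|=\ln\frac12+\ln\frac{a_1^2+a_2^2}2-2\ln\frac{a_1+a_2}2=\ln\beta .$$
The strong law of large numbers, applied separately to even and odd indices, shows that $(\xi_k)$ is almost surely typical.

**Step 2: one iterate.** Let $I\subset[\tau_1,\infty)$ be a cell with a large left endpoint $L$, and take $\delta=e^{-\lambda L/2}$. On each interval of Lemma 1(ii), $F$ is monotone and
$$|F'|\ge K^{-1}\delta e^{2\lambda L},\qquad \big|(\ln|F'|)'\big|=|\psi+\psi'/\psi|\le K/\delta .$$
Call the subintervals that $F$ maps onto whole cells the *branches* of $I$. Each branch, and each of the boundedly many leftover end pieces, has length at most $K\delta^{-1}e^{-2\lambda L}$. With $\eta(L)=Ke^{-\lambda L/4}$, we obtain three facts:

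- the branches cover $I$ except for a fraction at most $\eta(L)$;
- each branch has length at most $\ell\eta(L)$;
- $\ln|F'|$ varies by at most $\eta(L)$ on each branch.

**Step 3: most points of a late cell are typical.** A *code* is a sequence $J_0,J_1,\dots$ in which $J_0$ is a branch of $I$ and $J_{k+1}$ is a branch of the cell $F(J_k)$. The cell containing $J_k$ lies in $[4^kL,\infty)$. Put $\bar\eta=\sum_k\eta(4^kL)\le Ke^{-\lambda L/4}$.

We generate codes in two ways. In the first, $\tau$ is uniform on $I$ and $J_k$ is the branch containing $F^k(\tau)$. In the second, $J_k$ is the branch of the current cell that contains the point with phase $\xi_k$. Either procedure terminates if there is no such branch.

In the second procedure, the word $J_0,\dots,J_k$ has probability $\prod_{j\le k}|J_j|/\ell$. In the first, it corresponds to an interval that $F^{k+1}$ maps diffeomorphically onto a cell. By the mean value theorem, the chain rule and Step 2, the two probabilities differ by a factor in $[e^{-\bar\eta},e^{\bar\eta}]$.

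The mass of the infinite codes extending a word is the limit of the total masses of its finite extensions. The same comparison therefore holds for cylinder sets of infinite codes, and hence for all Borel sets of them.

The second procedure produces an infinite code with probability at least $1-\bar\eta$. Every phase in $J_k$ is within $2\pi\eta(4^kL)$ of $\xi_k$. By Step 1, almost surely on this event, every choice of phases from the $J_k$ is typical. Let $\mathcal B$ be the set of $\tau\ge\tau_1$ whose phase sequence is not typical. The comparison gives
$$|\mathcal B\cap I|\le\ell\big(1-e^{-\bar\eta}(1-\bar\eta)\big)\le Ke^{-\lambda L/4}. \tag{11}$$

**Step 4: from most to almost all.** For measurable $E\subset[\tau_1,\infty)$, let $\langle E\rangle$ be the supremum of $|E\cap I|$ over cells. In this step, preimages are taken in $[\tau_1,\infty)$. If $I$ has left endpoint $L$, then $F(I)$ meets at most $Ke^{2\lambda L}$ cells. Changing variables on the intervals of Lemma 1(ii) gives
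$$\langle F^{-1}E\rangle\le K\sqrt\delta+K\langle E\rangle/\delta\qquad(0<\delta\le\delta_0).$$
Optimizing $\delta$ yields $\langle F^{-1}E\rangle\le K\langle E\rangle^{1/3}$, where we may take $K\ge1$. By iteration, $\langle F^{-j}E\rangle\le K^{3/2}\langle E\rangle^{3^{-j}}$.

Now $\mathcal B\subset F^{-j}\big(\mathcal B\cap[4^j\tau_1,\infty)\big)$ for every $j$. From (11),
$$\langle\mathcal B\rangle\le K\exp\Big(-\frac{\lambda\tau_1}{4}\Big(\frac43\Big)^j\Big)\longrightarrow0 .$$
Hence $\mathcal B$ is null.

**Step 5: early starting times.** The zeros of the analytic function $c$ form a null set. By Lemma 1, almost every orbit avoids these zeros and $\mathcal B$. Such an orbit never stops and eventually enters $[\tau_1,\infty)\setminus\mathcal B$, so it is typical. ∎

### 5.2. The log-star rate

**Theorem 4.** *Let Assumption 2 hold, and fix $\gamma,b>0$. For almost every $x(0)\in\mathcal X$, the refreshes do not stop, $\dim\mathcal L=2$, and $\Phi(t)$ tends to a matrix $\Phi_\infty$ of rank $p-2$ with*
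$$\lim_{t\to\infty}\frac{\ln\|\Phi(t)-\Phi_\infty\|}{\log^*t}=\ln\beta . \tag{12}$$
*In particular, for $p=2$ every initial estimate converges to $\theta$, and the worst-case relative error is $\beta^{(1+o(1))\log^*t}$.*

*Proof.* Along the fixed solution, start the identifier at a time $\tau$ given by Lemma 2. By (10), Assumption 1 holds. Put $e_k=e(\nu t_k)$ and $P_k=\mathbb I-e_ke_k^\top$. By (3), (4) and (10), there are numbers $\delta_k=Ke^{-\kappa t_k}$ such that, for large $k$,
$$\|\Phi(t_{k+1},t_k)-P_k\|\le\delta_k,\qquad\big\|\Phi(t,t_k)-\big(\mathbb I-h_k(t)e_ke_k^\top\big)\big\|\le\delta_k . \tag{13}$$
Here $t\in[t_k,t_{k+1}]$ and $h_k(t)\in[0,1]$.

The product $P_k\cdots P_j$ is the identity on $\Pi^\perp$. On $\Pi$ it has norm $m_j\cdots m_{k-1}$, attained at unit vectors orthogonal to $e_j$. Fix a large index $i$, and put $\pi_k=m_i\cdots m_{k-1}$. Typicality gives $\ln\pi_k=k\ln\beta+o(k)$. Since $\beta\ge1/2$ and $m_j\le1$, it also gives $\pi_k\ge K^{-1}3^{-k}$ uniformly in $i\ge k_0$. We can therefore choose $i$ so that
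$$\sum_{j\ge i}\delta_j/\pi_{j+1}\le\tfrac12 .$$

Let $z(t)=\Phi(t,t_i)z_i$ with $\|z_i\|=1$, and let $y(t)$ be its component in $\Pi$. Since $\|z\|\le1$, discrete variation of constants gives
$$\|y(t_{k+1})-P_k\cdots P_i\,y(t_i)\|\le\sum_{j=i}^k\delta_j\frac{\pi_k}{\pi_{j+1}}\le\frac{\pi_k}2 .$$
Thus $\|y(t_{k+1})\|\le\frac32\pi_k$ for every $z_i$. If $z_i\in\Pi$ is orthogonal to $e_i$, then also $\|y(t_{k+1})\|\ge\frac12\pi_k$. During cycle $k$, (13) gives
$$\|y(t_{k+1})\|-2\delta_k\le\|y(t)\|\le\|y(t_k)\|+\delta_k .$$

By (13), the component of $z$ in $\Pi^\perp$ converges, and during cycle $k$ it is within $2\sum_{j\ge k}\delta_j$ of its limit. That limit differs from its value at $t_i$ by at most $\sum_{j\ge i}\delta_j\le1/2$. Hence $\lim_t\Phi(t,t_i)$ has range in $\Pi^\perp$ and is injective on $\Pi^\perp$, so its rank is $p-2$. Its distance from $\Phi(t,t_i)$ is $\beta^{(1+o(1))N(t)}$. The earlier cycles contribute a fixed invertible factor, and (3) gives (12).

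It remains to pass from starting times to initial states. Let $X_\tau$ be the flow, and let $\mathcal Z$ be the Borel set of initial states for which the conclusion fails. We have shown that, for almost every $x$, the point $X_\tau(x)$ lies outside $\mathcal Z$ for almost every $\tau$. By Fubini's theorem, $X_\tau^{-1}(\mathcal Z)$ is null along some sequence $\tau\downarrow0$. Then each $\mathcal Z\cap X_\tau(\mathcal X)$ is null, and these sets cover $\mathcal Z$. ∎

**Remark 3.** "Almost every" cannot be dropped, even off the strong stable manifold. In Step 3, choose each $J_k$ within $O(\eta(4^kL))$ of one fixed phase. The nested intervals give a starting time for which $e_k$ converges with summable increments. The proof of Theorem 3 then gives $\dim\mathcal L=1$.

**Remark 4.** In Theorem 4, (5) gives $\lambda_{\min}(\Omega_f)\le K\|c_k\|^2$ on cycle $k$, so $\int_0^\infty\lambda_{\min}(\Omega_f)^2dt<\infty$. The convergence for $p=2$ is therefore invisible to the usual Lyapunov estimate.

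## 6. Analytical validation studies

We apply the results to two linear loops and then examine the benchmark of [1].

### 6.1. Linear closed loops

Let $\dot x_j=\theta_jx_j+u_j$ for $j=1,2$, with $x_1(0)x_2(0)\ne0$. Suppose that a fixed diagonal feedback places the poles at $-\lambda_1,-\lambda_2$, where $0<\lambda_1\le\lambda_2$. Then $c=\operatorname{diag}(x_1/\lambda_1,x_2/\lambda_2)$. By (8), both parameters are learned if and only if $\lambda_2\le\frac32\lambda_1$. The two channels interact only through their common refresh times.

Next let $\ddot y=\theta_1y+\theta_2\dot y+u$, with a fixed feedback that yields $\ddot y+2\zeta\dot y+y=0$, where $0<\zeta<1$. Here $a=(1,-\zeta+i\sqrt{1-\zeta^2})$, so $a_1^2+a_2^2=2$ and $a_1a_2=\sqrt{1-\zeta^2}$. For almost every initial state,
$$\|\Phi(t)\|=\big(1+\sqrt{1-\zeta^2}\big)^{-(1+o(1))\log^*t}.$$
For scale, $\log^*t\le4$ whenever $t\le10^{10^6}$.

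In both examples $M(0,t_1)\succ0$, so the frozen identifier of [6] converges exponentially.

### 6.2. The nonlinear benchmark

The plant simulated in [1, Section 6] has
$$\omega(x)=\begin{bmatrix}x_1&x_2&0\\0&0&x_1^3\end{bmatrix},\qquad\rho(x)=\begin{bmatrix}0\\x_2\end{bmatrix},\qquad\theta=(-0.6,-1,1)^\top. \tag{14}$$
Its linearization is not stabilizable, so we assume no decay rate. The input may be generated by any controller, including an adaptive or self-triggered one.

**Theorem 5.** *Consider (14) with $x(0)\ne0$, any $\gamma,b>0$, and any input with $\int_0^\infty(\|x\|^2+u^2)\,dt<\infty$. The refreshes can stop only if $x_1(t_k)=0$ for some $k$. If they do not stop, then*
$$\lim_{t\to\infty}\tilde\theta_3(t)=\vartheta\,\tilde\theta_3(0)\qquad\text{for some }\vartheta>0 .$$

*Proof.* Since $x_1$ and $\dot x_1=-0.6x_1-x_2$ are square integrable, $x_1(t)\to0$. On cycle $k$, put $Y_j(t)=\int_{t_k}^tx_j$. Then $\int_{t_k}^{t_{k+1}}Y_j^2\le b$ and $x_1(t)-x_1(t_k)=-0.6Y_1-Y_2$. If the cycle is infinite, the last function is square integrable, which forces $x_1(t_k)=0$. Assume from now on that the refreshes do not stop.

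We first show that $x_1$ eventually has constant sign. The state never vanishes, because it solves a homogeneous linear equation with locally integrable coefficients. The zeros of $x_1$ are therefore simple. Between consecutive zeros, $r=x_2/x_1$ runs from $-\infty$ to $+\infty$ and satisfies
$$\dot r=x_1^2+ur+0.6r+r^2 .$$
On $[-0.4,-0.2]$ we have $0.6r+r^2\le-0.08$ and $ur\le u^2+0.04$. Once $x_1^2\le0.04$, it follows that $\dot r\le u^2$ on this range. Each further passage thus contributes at least $0.2$ to $\int u^2$, so there are finitely many zeros.

The matrix $\Omega_f$ is block diagonal, and (2) gives
$$\dot{\tilde\theta}_3=-\gamma g^2\tilde\theta_3,\qquad g(t)=\int_{t_k}^t\Big(\int_{t_k}^{s}x_1^3\Big)^2ds .$$
It suffices to prove that $g\in L^2(0,\infty)$. Take $k$ so large that $x_1$ has constant sign, $|x_1|\le1$, and $T_k\ge2$. The last condition holds eventually because $\int_t^{t+2}\|w\|\to0$.

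Let $\mu(t)=\max_{[t_k,t]}|x_1|$. The constant sign gives $|\int_{t_k}^tx_1^3|\le\mu(t)^2|Y_1(t)|$, and hence $g\le b\mu^4$. Put
$$H_k=\int_{t_k}^{t_{k+1}}\big(|x_1|+\tfrac32|\dot x_1|\big)^2,\qquad\text{so that}\quad\sum_kH_k<\infty .$$
On an interval of length at least one, $\max|h|\le\int(|h|+|\dot h|)$. Apply this to $h=|x_1|^{3/2}$ and use the Cauchy–Schwarz inequality. For $t_k+1\le t\le t_{k+1}$ this gives $\mu(t)^3\le|Y_1(t)|H_k$. Since $\mu$ is nondecreasing and at most one,
$$\int_{t_k}^{t_{k+1}}g^2\le b^2\int_{t_k}^{t_{k+1}}\mu^6\le2b^2\int_{t_k+1}^{t_{k+1}}\mu^6\le2b^3H_k^2 .$$
The right side is summable. Hence $\vartheta=\exp(-\gamma\int_0^\infty g^2)>0$. ∎

**Remark 5.** The factor $\vartheta$ may lie below plotting accuracy, so Theorem 5 is compatible with the figures of [1]. On the same trajectory, however, the frozen identifier keeps $g=g(t_1-)>0$ and learns $\theta_3$ exponentially.

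**Remark 6.** The loss comes from discarding the completed cycles. On cycle $k$, replace $\Omega_f$ in (2) by
$$\sum_{j<k}2^{-j}M(t_j,t_{j+1})+2^{-k}M(t_k,t),$$
and treat $\Psi_f$ in the same way. This matrix is nondecreasing and has norm at most $2b$. It annihilates $z$ only if $wz=0$ on $[0,t]$, so convergence is exponential once the data identify $\theta$. This is the familiar memory principle of [3, 4, 5].

## 7. Conclusion and future work

We studied the refreshed integral identifier under decaying regressors. When the decay is exponential and the refreshes continue, it cannot provide the exponential certificate used in RCBF design. Under Assumption 1, a series test gives the number of learned directions for non-oscillating regressors. Under Assumption 2, two directions are learned from almost every initial state, at an explicit log-star rate. Two cases of the almost-everywhere analysis remain open: oscillating loops with several uncertain equations, and loops in which the estimate keeps influencing the controller.

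## Appendix A. Proof of Lemma 1

*Null sets.* The function $D(\tau,t)=\det(b\mathbb I-M(\tau,t))$ is analytic on $(0,\infty)^2$ and vanishes on the graph of $F$. Since $D(t,t)=b^p$, no function $D(\cdot,t)$ is identically zero. Every zero of $D$ therefore satisfies $\partial_\tau^jD=0\ne\partial_\tau^{j+1}D$ for some $j\ge0$. By the implicit function theorem, the zero set is covered by countably many smooth graphs $\tau=g_i(t)$. Thus $F^{-1}(E)\subset\{0\}\cup\bigcup_ig_i(E)$, which is null if $E$ is null.

*Part (i).* With $d=\int_\tau^tc$, we have
$$M(\tau,t)=(t-\tau)c(\tau)^\top c(\tau)-c(\tau)^\top d-d^\top c(\tau)+\int_\tau^tc^\top c .$$
Substitute $t=\tau+ye^{2\lambda\tau}$. Here $y$ ranges over a compact interval in $(0,\infty)$ whose interior contains all values of $b/\|C\|^2$. By (10),
$$M=y\,C(\nu\tau)C(\nu\tau)^\top+O(e^{-\kappa\tau}),$$
and the same order of error holds for every partial derivative in $(\tau,y)$. To see this, write $\int_\tau^t=\int_\tau^\infty-\int_t^\infty$. Terms from the second integral carry a factor $e^{-\lambda t}$, which absorbs all powers of $e^{2\lambda\tau}$ produced by the chain rule.

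The largest eigenvalue of $yCC^\top$ is simple, so the norm is smooth on symmetric matrices near this compact family. Hence $\|M\|=y\|C(\nu\tau)\|^2+O(e^{-\kappa\tau})$, again with derivatives. Since $\|M\|$ is nondecreasing in $t$, the implicit function theorem gives
$$F(\tau)=e^{2\lambda\tau}\Big(\frac b{\|C(\nu\tau)\|^2}+O(e^{-\kappa\tau})\Big),$$
with derivatives. This proves (i).

*Part (ii).* It follows that $\psi(\tau)=G(\nu\tau)+O(e^{-\kappa\tau})$, with derivatives, where
$$G=\frac{2\lambda\|C\|^2-\nu(\|C\|^2)'}{\|C\|^2}.$$
The numerator has the form $A_0+A_1\cos(2\phi+\phi_0)$ with $A_0>0$, so its zeros have order at most two. By compactness there is $\delta_0>0$ such that every late cell splits into at most $K$ intervals, on each of which one of $|\psi|,|\psi'|,|\psi''|$ stays above $\delta_0$.

In the first case, $\{|\psi|<\delta\}$ misses the interval. In the other two, $\psi$ is strictly monotone, strongly convex or strongly concave. It then takes each value at most twice, and $\{|\psi|<\delta\}$ has measure at most $K\sqrt\delta$. This proves (ii). ∎
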